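\documentclass[aps,pra,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Rate}{\mathit{Rate}}

\begin{document}

\title{A short proof of quantum enhancement for learning agents
in luck-favoring settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Dunjko, Taylor and
Briegel that a classical learning agent in a controllable, luck-favoring
environment is outperformed by a quantum agent built from it. The known
proof combines two probability estimates, one for the quantum search and one
for the classical agent. We need neither. A search that never fails puts the
quantum agent in the best position the classical agent could have reached,
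and the theorem follows because a maximum is at least an average. The
conclusion holds with no exceptional event, whatever the classical agent
knows in advance.
\end{abstract}

\maketitle

\section{Introduction}

An agent that learns from rewards must first come across one, and in large
task environments this wait can dominate the cost of learning \cite{SB}.
Quantum search \cite{Grover} shortens such waits quadratically. Dunjko,
Taylor and Briegel \cite{DTB15} turned this observation into a statement
about arbitrary learning models. They call a setting \emph{luck-favoring} if
an agent that happens to do well early on goes on to do at least as well as
a less fortunate copy of itself. Their main result, Theorem~1 of
\cite{DTB15}, concerns environments that start out as a deterministic game
which may also be queried as a quantum oracle. It says that if such an
environment is luck-favoring for a classical agent $A$, then some quantum
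agent based on $A$ outperforms $A$.

Later work has treated oracles that change over time \cite{HDW}, quantified
the speed-up for agents that update their policy only upon a reward
\cite{HW}, and demonstrated it experimentally \cite{Saggio}. For the general
theorem we know of one proof, given in \cite{DTB15} and presented again in
\cite{DTB16,DTB17}. It repeats Grover's search to make the failure
probability exponentially small, and trains a copy of $A$ on the winning
sequence. It then bounds the probability that $A$ finds this sequence on its
own, which requires that $A$ have no prior knowledge. Outside the two
exceptional events, the copy has been luckier than $A$.

Here we show that neither probability needs to be estimated. A copy of $A$
that has won \emph{every} game is at least as lucky as $A$, whatever $A$ has
done. If the search never fails, the comparison therefore holds history by
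history, and can be averaged. Exactness matters in this last step, since the
luck-favoring inequality has no margin to absorb a failure probability.

The ingredients have precedents. The plan of searching first and then
handing control to a lucky copy of $A$ is that of \cite{DTB15}. The copy is
described as the luckiest possible in \cite{DTB16}, although the argument
there still passes through the classical estimate. Exact versions of
Grover's search are well known \cite{BHMT,Long,RJS}. We use the one that
places surplus amplitude on a non-solution, which appears in notes of Perry
\cite{Perry} and in work of Gu\c{t}oiu, T\u{a}n\u{a}sescu and Popescu
\cite{GTP}, and we verify it by the rotation argument of \cite{BBHT}. Our
contribution is to see that exactness and maximality together replace the
probabilistic part of the proof. No cited result is used without proof.

Section~\ref{model} fixes the setting. Section~\ref{search} gives the
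search, and Section~\ref{luck} completes the proof. Section~\ref{compare}
checks our hypotheses and conclusion against the original ones, and
Section~\ref{discussion} concludes. The Appendix contains an example
referred to in Section~\ref{compare}.

\section{Agents, environments and testers}
\label{model}

We work in the setting of \cite{DTB15}. In one time-step the agent outputs
an action from a finite set $\mathcal{A}$, and the environment answers with
a percept from a finite set. A percept may carry a reward. A \emph{history}
is a sequence of such steps. A classical agent $A$ is a rule which assigns
to each history a distribution for the next action, and $A(h)$ is the same
agent started with the history $h$ in its memory.

A figure of merit $\Rate$ is a real function of histories, extended to
distributions by taking expectations. It is \emph{increasing in the number
of rewards} if, of two equally long histories, one with more rewards has the
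larger value.

For an initial period, the environment $E$ runs consecutive games of $M$
steps. The percepts of a game are a fixed function of the actions in that
game. Of the $N=|\mathcal{A}|^M$ action sequences exactly one, $w$, is
rewarded, and it is rewarded once. Thus all won games have the same $M$-step
history, which we call $h_{win}$. During this period $E$ is
\emph{controllable}: in place of a game, a quantum agent may spend $M$ steps
on one call to the phase-flip oracle
\begin{equation}
O=I-2\ket{w}\bra{w},
\end{equation}
acting on the space with orthonormal basis
$\{\ket{x}:x\in\mathcal{A}^M\}$. The environment is reset after each game or
call, so its state at these moments does not depend on what the agent has
done. After the initial period $E$ is arbitrary.

Finally, the \emph{sporadic classical tester} $T_S$ leaves the first $t$
steps alone and copies all later messages in the classical basis. All our
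agents exchange only basis states after step $t$, so the copying does not
disturb them. We write $\Rate_{T_S}(B)$ for the expected $\Rate$ of the
tester's record when the agent $B$ interacts with $E$. Throughout,
\begin{equation}
t=(q+2)M,\qquad\text{where $q$ is an integer with }
q\geq\frac{\pi}{4}\sqrt{N}.
\label{time}
\end{equation}

\section{Searching the environment without error}
\label{search}

Fix any action sequence $z\in\mathcal{A}^M$.

\begin{lemma}[cf.\ \cite{Perry,GTP}]
\label{exact}
With $q$ calls to $O$, an agent that does not know $w$ can produce a
sequence $y$ such that $w\in\{y,z\}$ with certainty.
\end{lemma}

\begin{proof}
Let $\theta=\pi/(4q+2)$. Then $\sin\theta<\theta<1/\sqrt{N}$, so
\[
\ket{u}=\sin\theta\sum_{x\neq z}\ket{x}
+\sqrt{1-(N-1)\sin^2\theta}\;\ket{z}
\]
is a unit vector. Let $D=2\ket{u}\bra{u}-I$. The agent prepares
$(DO)^q\ket{u}$ and measures it to obtain $y$.

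If $w=z$ there is nothing to prove. Otherwise
$\ket{u}=\sin\theta\ket{w}+\cos\theta\ket{v}$ for a unit vector $\ket{v}$
orthogonal to $\ket{w}$. On the vectors
$\sin\varphi\ket{w}+\cos\varphi\ket{v}$, the reflection $O$ acts by
$\varphi\mapsto-\varphi$ and the reflection $D$ by
$\varphi\mapsto2\theta-\varphi$. Hence $DO$ adds $2\theta$ to the angle. The
final angle is $(2q+1)\theta=\pi/2$, and so $y=w$.
\end{proof}

\section{The luckiest agent in a luck-favoring setting}
\label{luck}

Suppose that the first $t$ steps lie within the initial period. Let $p(h)$
be the probability that $A$ and $E$ produce the history $h$ in these steps,
and let $H$ be the finite set of histories with $p(h)>0$. Let
\[
V(h)=\Rate\big(A(h)\leftrightarrow E\big)
\]
be the expected $\Rate$ of the interaction of $A(h)$ with $E$ after step
$t$. This evaluation may have any duration, and may extend beyond the
initial period. The tester records for the same duration.

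\begin{defi}[\cite{DTB15}]
The pair $(A,E)$ is \emph{luck-favoring for all histories} (of length $t$)
if, for all $h,h'\in H$,
\begin{equation}
\Rate(h)\geq\Rate(h')\ \Longrightarrow\ V(h)\geq V(h').
\label{lf}
\end{equation}
\end{defi}

Assume that this holds, with $\Rate$ increasing in the number of rewards.
The quantum agent $A^q$ acts as follows.

\begin{enumerate}
\item It obtains $y$ from Lemma~\ref{exact}, using $qM$ steps.
\item It plays $y$ and $z$ as ordinary games, using $2M$ steps. At least one
of them is won, so at step $t$ it knows $h_{win}$.
\item It selects a history $h^*\in H$ of greatest $\Rate$, and from then on
behaves as $A(h^*)$.
\end{enumerate}

The selection in Step~3 takes no further interaction. Let $h_{tot}$ consist
of $q+2$ copies of $h_{win}$. Any other history in $H$ contains a lost game,
and so has fewer rewards. Hence $h^*=h_{tot}$ whenever $h_{tot}\in H$. This
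is the case covered by the proof in \cite{DTB15}. If instead
$h_{tot}\notin H$, we build into $A^q$ the table of the percepts of the
game, with the rewards deleted. The table and $h_{win}$ determine the game,
so $A^q$ can list $H$ from the rule of $A$ and choose $h^*$.

Now $A^q$ behaves as $A(h^*)$ with certainty, while $A$ behaves as $A(h)$
with probability $p(h)$. Both face $E$ in the same state at step $t$. By
(\ref{lf}) we have $V(h^*)\geq V(h)$ for every $h\in H$, and therefore
\begin{equation}
\Rate_{T_S}(A^q)=V(h^*)\ \geq\ \sum_{h\in H}p(h)\,V(h)=\Rate_{T_S}(A).
\end{equation}
All the weights $p(h)$ are positive, so equality holds only if $V$ is
constant on $H$. This proves the theorem.

\begin{theo}
\label{main}
Let $E$ be an environment which, for an initial period of at least $t$ steps
with $t$ as in (\ref{time}), is a controllable, deterministic, single-win
game of fixed time $M$ with a unique winning sequence, and which is
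arbitrary afterwards. Let $(A,E)$ be luck-favoring for all histories,
relative to a figure of merit that is increasing in the number of rewards.
Then some quantum agent $A^q$ based on $A$ outperforms $A$ relative to the
sporadic classical tester $T_S$:
\begin{equation}
\Rate_{T_S}(A^q)=\max_{h\in H}V(h)\ \geq\ \Rate_{T_S}(A).
\label{result}
\end{equation}
The inequality is strict unless $V$ is constant on $H$. If $A$ has a
non-zero probability of winning its first $q+2$ games, then $A^q$ needs no
information about $E$ beyond $M$ and the action and percept sets.
\end{theo}

\section{Revisiting the assumptions}
\label{compare}

The proof is complete. We now check that nothing in the original result has
been given up.

\paragraph{The sense of ``outperforms''.}
The argument of \cite{DTB15} also ends with an application of (\ref{lf}). It
yields $V(h_{tot})\geq V(h)$ for the history $h$ realized by $A$, outside an
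event of exponentially small probability and for an agent without prior
knowledge. Equation~(\ref{result}) has neither restriction. If $V$ is
constant on $H$, luck has no effect and the trained copy of \cite{DTB15}
also ties with $A$. Some such exception is unavoidable, since an agent that
always plays $w$ in a game that never changes cannot be beaten. We have not
used the original hypothesis that $\Rate$ depends on the rewards alone.

\paragraph{Time.}
In \cite{DTB15} the initial period is of order $N$, and has to contain
$M(k\sqrt{N}+1)$ untested steps, where the number $k$ of repetitions is set
to $M$. With the least admissible $q$ we use fewer than
$M(\frac{\pi}{4}\sqrt{N}+3)$ steps, which is less whenever
$M,|\mathcal{A}|\geq2$. Since any larger $q$ is allowed, one may also keep
the original tester.

The quadratic gain in exploration time is no longer a step of the proof, but
it remains true. Suppose that $w$ is uniformly random and that the percepts,
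apart from the reward, do not depend on it. Until its first reward, $A$ acts
as it would with rewards switched off. In $L$ games it would then try at
most $L$ sequences, independently of $w$. So it is rewarded within $L$ games
with probability at most $L/N$.

\paragraph{Access to the classical agent.}
When $h_{tot}\in H$, a black-box copy of $A$ that can be reset is enough. As
in \cite{DTB15}, one feeds it the percepts of $h_{tot}$ and restarts at the
first deviating action. Each attempt succeeds with probability
$p(h_{tot})>0$, and none of them involves the environment.

\paragraph{Agents that cannot win every game.}
The training step of \cite{DTB15} terminates only if $A$ can win all of its
first $k\sqrt{N}+1$ games. Our shorter history $h_{tot}$ then lies in $H$,
and no table of percepts is needed. In \cite{DTB15} this condition is
inferred from the assumption that $A$ can win its first game. That inference
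fails for some agents with memory, such as one that never repeats a
sequence. The table is used only to cover agents for which the condition
fails. The theorem permits it, since $E$ is fixed before $A^q$ is chosen.
The Appendix shows that, in this case, an agent which calls the oracle
cannot in general do without some such information.

\section{Discussion}
\label{discussion}

The theorem of Dunjko, Taylor and Briegel rests on two facts: a rotation in
a plane can be made to end exactly on the winning sequence, and a maximum is
at least an average. The repetition of the search, the classical hitting
estimate and the accounting of exceptional events can all be dropped.

We used the uniqueness of the winning sequence twice, to know the angle of
rotation and to know that only one history wins every game. Uniqueness is a
hypothesis of Theorem~1 of \cite{DTB15}. We make no claim about the
extensions to several winning sequences and to stochastic environments
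considered in \cite{DTB15,DTB16}. It would be interesting to know how much
of these can also be obtained without estimates on the classical agent.

\section*{Appendix: an agent that cannot be matched without side
information}

Take $M=1$, $\mathcal{A}=\{0,\ldots,N-1\}$ with $N$ large, $w=0$, and an
initial period of $N$ steps. An ordinary game measures the action $x$ and
displays a fixed bit $b_x$. In the $N$ steps after the period, the agent
must recite $b_0,\ldots,b_{N-1}$ without feedback. If it does so correctly
it is rewarded at every later step, and otherwise never again. Let $\Rate$
be the average reward per step over a long evaluation.

Let $A$ play $0,1,\ldots,N-1$, recite the bits, and play $0$ thereafter.
This agent wins its first game. It has just one possible history of each
length, so the setting is luck-favoring. Its $\Rate$ tends to $1$ as the
evaluation grows.

Now consider any agent that is not told $b$ and calls the oracle at least
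once. The oracle does not depend on $b$, and the agent plays at most $N-1$
ordinary games, so some bit stays unseen. For uniformly random $b$ its
recital is correct with probability at most $1/2$, and hence the same is
true for some fixed $b$. For that $b$ its $\Rate$ tends to at most $1/2$,
and it does worse than $A$.

\begin{thebibliography}{99}

\bibitem{SB}
R.~S. Sutton and A.~G. Barto, \emph{Reinforcement Learning: An
Introduction} (MIT Press, 1998).

\bibitem{Grover}
L.~K. Grover, A fast quantum mechanical algorithm for database search, in
\emph{Proc.\ 28th ACM STOC}, 212--219 (1996).

\bibitem{DTB15}
V.~Dunjko, J.~M. Taylor and H.~J. Briegel, Framework for learning agents in
quantum environments, arXiv:1507.08482 (2015).

\bibitem{HDW}
A.~Hamann, V.~Dunjko and S.~W\"olk, Quantum-accessible reinforcement
learning beyond strictly epochal environments, arXiv:2008.01481 (2020).

\bibitem{HW}
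A.~Hamann and S.~W\"olk, Performance analysis of a hybrid agent for
quantum-accessible reinforcement learning, arXiv:2107.14001 (2021).

\bibitem{Saggio}
V.~Saggio \emph{et al.}, Experimental quantum speed-up in reinforcement
learning agents, Nature \textbf{591}, 229 (2021).

\bibitem{DTB16}
V.~Dunjko, J.~M. Taylor and H.~J. Briegel, Quantum-enhanced machine
learning, Phys.\ Rev.\ Lett.\ \textbf{117}, 130501 (2016).

\bibitem{DTB17}
V.~Dunjko, J.~M. Taylor and H.~J. Briegel, Advances in quantum reinforcement
learning, in \emph{Proc.\ IEEE SMC}, 282--287 (2017); arXiv:1811.08676.

\bibitem{BHMT}
G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp, Quantum amplitude
amplification and estimation, Contemp.\ Math.\ \textbf{305}, 53 (2002).

\bibitem{Long}
G.~L. Long, Grover algorithm with zero theoretical failure rate,
Phys.\ Rev.\ A \textbf{64}, 022307 (2001).

\bibitem{RJS}
T.~Roy, L.~Jiang and D.~I. Schuster, Deterministic Grover search with a
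restricted oracle, Phys.\ Rev.\ Research \textbf{4}, L022013 (2022).

\bibitem{Perry}
R.~Perry, Quantum Wordle Visualization, and Quantum Amplitude Amplification,
online notes (2022),
\url{https://fog.misty.com/perry/qc/wordle/notes.html} and
\url{https://fog.misty.com/perry/qc/AMP/notes.html}.

\bibitem{GTP}
R.~A. Gu\c{t}oiu, A.~T\u{a}n\u{a}sescu and P.~G. Popescu, Simple exact
quantum search, Quantum Inf.\ Process.\ \textbf{23}, 356 (2024).

\bibitem{BBHT}
M.~Boyer, G.~Brassard, P.~H{\o}yer and A.~Tapp, Tight bounds on quantum
searching, Fortschr.\ Phys.\ \textbf{46}, 493 (1998).

\end{thebibliography}

\end{document}
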